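\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\mathrm{Re}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\gid}{\xrightarrow{\ d\ }}
\newcommand{\gas}{\xrightarrow{a.s.}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of the Limit Theorems for Energy Distance\\ in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An elementary proof is given for the theorems of Davis, Fernandes and Fokianos (2023) on the consistency and limit distributions of the energy distance statistic for stationary time series.
The argument of the empirical characteristic function is rounded toward the origin onto a finite grid.
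One variance bound and dominated convergence show that the rounding error is small, uniformly in the sample size.
What remains is the central limit theorem for bounded real random variables.
No tightness criterion is used, and no limit theorem for $U$-statistics or for sums in a function space is quoted.
The product moment assumption of the original theorem is not needed.
The two classical facts about mixing that enter the argument are also proved.
\end{abstract}

\noindent
\textbf{Keywords:} Central limit theorem; empirical characteristic function; energy distance; strong mixing; time series

\noindent
\textbf{Mathematics Subject Classification:} Primary 62M10, 60F05; Secondary 62G20.

\section{Introduction}

Many statistical procedures rest on a measure of how far apart two distributions are.
A popular choice is the energy distance \citep[see][]{SR2013}, a weighted $L^2$ distance between characteristic functions.
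\citet{DFF2023} use it to cluster the components of a multivariate time series, and support their method with two theorems.
Their Theorem 3.1 gives strong consistency of the empirical distance under ergodicity.
Their Theorem 3.2, the main one, gives its limit distribution under strong mixing, at rate $n$ when the two distributions agree and at rate $\sqrt n$ when they differ.
The purpose of this paper is to prove both theorems by simpler means.

The difficulty is that the statistic involves all frequencies at once, weighted by a measure with infinite mass near the origin.
Two ways of handling this are known.
\citet{DFF2023}, following \citet{DMMW2018}, apply a functional central limit theorem on a compact annulus and estimate the remaining frequencies separately.
The other way, and the shortest earlier argument known to us, regards the statistic as the squared norm of a sample mean in a Hilbert space \citep[see][]{SSGF2013}.
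One then quotes a central limit theorem for mixing sequences in that space \citep{Dehling1983,PR1994,MPU1997}.
This approach is taken for related statistics by \citet{DSW2015}, \citet{DFG2026} and \citet{GS2026}.
It already makes the product moment assumption of \citet{DFF2023} unnecessary, so our contribution lies in the proof and not in the statement.
Both approaches leave the infinite dimensional step to a quoted theorem.

Here that step is done directly.
We move each frequency $s$ to a point of a finite grid containing the origin, and never move it by more than $|s|$.
The bound that makes the variance of the empirical process integrable then also dominates the mean square rounding error.
A single use of dominated convergence therefore treats small, moderate and large frequencies together.

The ingredients have a long history.
Convergence of integral functionals is derived from finite dimensional convergence and moment conditions by \citet{Grinblat1976}, \citet[Appendix I]{IH1981} and \citet{CK1986}.
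Lemma \ref{lem.round} below is a variant of these criteria, and its last step is the approximation argument of \citet[Theorem 4.2]{Billingsley1968}.
Our variance bound applies to increments the computation that \citet{DFF2023} make at a single frequency.
A domination argument for consistency appears in \citet{DMMW2018}, where it is used away from a compact set.
The two facts about mixing are due to \citet{Davydov1968} and \citet{Ibragimov1962}.

Section 2 sets up the notation and states the rounding lemma.
The two theorems are stated in Section 3, and Section 4 compares their proofs with the earlier ones.
All proofs are in the Appendix.

\section{Energy Distance and Rounding of Frequencies}

We write $\ip{\cdot}{\cdot}$ for the inner product on $\R^p$ and $|\cdot|$ for both the Euclidean norm and the complex modulus.
For complex random variables, $\Cov(A,B)=\E[A\overline B]-\E A\,\overline{\E B}$ and $\|A\|_q$ is the norm in $L^q(\PP)$.
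The letter $c$ stands for finite constants that may differ between occurrences.
Let
\[
d\mu(s)=\frac{ds}{c_p|s|^{p+1}},\qquad
c_p=\frac{\pi^{(p+1)/2}}{\Gamma((p+1)/2)},\qquad
\|f\|_\mu^2=\int_{\R^p}|f(s)|^2\,d\mu(s).
\]
If $Y,Z\in\R^p$ have characteristic functions $\varphi_Y,\varphi_Z$, their energy distance is $d_E(Y,Z)=\|\varphi_Y-\varphi_Z\|_\mu^2$.

Polar coordinates give, for measurable $\rho\ge0$,
\begin{equation}\label{eq.polar}
\int_{\R^p}\rho(|s|)\,d\mu(s)=c\int_0^\infty\rho(x)\,\frac{dx}{x^2}.
\end{equation}
Hence $\mu$ is finite outside every neighborhood of the origin, and $1\wedge|s|^\beta$ is $\mu$-integrable for $\beta>1$.
Nothing else about $\mu$ is needed for the following lemma, which contains the passage from finitely many frequencies to all of them.

\begin{lemma}\label{lem.round}
Let $G,G_1,G_2,\ldots$ be complex-valued processes on $\R^p$ that vanish at the origin, with each $G_n$ jointly measurable.
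Suppose that the finite dimensional distributions of $G_n$ converge to those of $G$, and that
\begin{equation}\label{eq.incr}
\E|G_n(s)-G_n(s')|^2\le\rho(|s-s'|)\qquad\text{for all } n,s,s',
\end{equation}
where $\rho$ is nondecreasing and $\int_0^\infty\rho(x)x^{-2}dx<\infty$.
Then $G$ has a jointly measurable version with paths in $L^2(\mu)$, and $G_n\gid G$ in $L^2(\mu)$.
\end{lemma}

\section{Limit Theorems for the Energy Distance Statistic}

Let $\{(Y_t,Z_t),\,t\in\Z\}$ be strictly stationary with $Y_t,Z_t\in\R^p$, and write $(Y,Z)=(Y_0,Z_0)$.
Put
\[
\xi_t(s)=e^{i\ip{s}{Y_t}}-e^{i\ip{s}{Z_t}},\qquad
\Delta(s)=\E\xi_0(s)=\varphi_Y(s)-\varphi_Z(s),\qquad
\Delta_n(s)=\frac1n\sum_{t=1}^n\xi_t(s).
\]
Then $d_E(Y,Z)=\|\Delta\|_\mu^2$, and the energy distance statistic is $\hat d_E(Y,Z)=\|\Delta_n\|_\mu^2$.
With $R_t=|Y_t|+|Z_t|$, we have
\begin{equation}\label{eq.lip}
\xi_t(0)=0,\qquad |\xi_t(s)-\xi_t(s')|\le 4\wedge\big(R_t|s-s'|\big).
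\end{equation}
Both theorems are derived from \eqref{eq.lip}.

\begin{theorem}\label{thm.cons}
If $\{(Y_t,Z_t)\}$ is ergodic and $\E[|Y|+|Z|]<\infty$, then $d_E(Y,Z)<\infty$ and $\hat d_E(Y,Z)\gas d_E(Y,Z)$.
\end{theorem}

For $h\ge0$, the mixing coefficient $\alpha(h)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $A\in\sigma((Y_t,Z_t),\,t\le0)$ and $B\in\sigma((Y_t,Z_t),\,t\ge h+1)$.

\begin{theorem}\label{thm.limit}
Suppose that $\sum_h\alpha(h)^{1/r}<\infty$ for some $r>1$, and let $u=2r/(r-1)$.
Suppose also that $\E[|Y|^a+|Z|^a]<\infty$ for some $a\in(u/2,u]$.
Then $\sqrt n(\Delta_n-\Delta)\gid G$ in $L^2(\mu)$, where $G$ is a centered complex-valued Gaussian process with $G(-s)=\overline{G(s)}$ a.s.\ and
\begin{equation}\label{eq.cov}
\Cov(G(s),G(s'))=\sum_{h\in\Z}\Cov\big(\xi_0(s),\xi_h(s')\big),\qquad s,s'\in\R^p.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] When the distributions of $Y$ and $Z$ agree,
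\[
n\,\hat d_E(Y,Z)\gid\int_{\R^p}|G(s)|^2\,d\mu(s).
\]
\item[(ii)] When they differ,
\[
\sqrt n\big(\hat d_E(Y,Z)-d_E(Y,Z)\big)\gid
\int_{\R^p}2\,\RE\big[(\varphi_Y(s)-\varphi_Z(s))\overline{G(s)}\big]\,d\mu(s).
\]
\end{enumerate}
\end{theorem}

Since $\E[G(s)G(s')]=\Cov(G(s),G(-s'))$, formula \eqref{eq.cov} determines the law of $G$.

\paragraph{Remark 1.}
These statements contain Theorems 3.1 and 3.2 of \citet{DFF2023}.
Their Theorem 3.2 has the further assumption
\begin{equation}\label{eq.prod}
\E\bigg[\Big(1\vee\prod_{j=1}^p|Y_{0j}|^a\Big)\Big(1\vee\prod_{j=1}^p|Z_{0j}|^a\Big)\bigg]<\infty
\end{equation}
on the coordinates of $Y_0$ and $Z_0$.
It plays no part here.

\section{Comparisons with Earlier Proofs}

For consistency, \citet{DFF2023} combine an ergodic theorem in a space of continuous functions, an ergodic theorem for $U$-statistics, and the integral identity that converts the statistic into sums of Euclidean distances.
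The proof in Appendix \ref{app.cons} uses Birkhoff's theorem and dominated convergence.

For the limit distributions, they quote from \citet{DMMW2018} the weak convergence of the joint empirical characteristic process on compact subsets of $\R^{2p}$.
That result requires tightness in the supremum norm, and it is the only place where \eqref{eq.prod} is used.
Lemma \ref{lem.round} involves no supremum, so a second moment bound on increments is enough in every dimension.

They also need a separate estimate off the annulus for each of (i) and (ii).
The one for (ii) needs a repair as written in the arXiv version: the square root of their variance bound is $c(1\wedge|s|^{a/u})$, which is not $\mu$-integrable because $a\le u$.
Here both parts follow from the single identity \eqref{eq.square}.

The Hilbert space approach is short only once its central limit theorem is granted.
The usual proof of that theorem needs the scalar central limit theorem for unbounded variables, a covariance inequality for vector-valued variables, and a uniform bound on the tail of a basis expansion.
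To reach Theorem \ref{thm.limit}, one must then identify the limit with a process satisfying \eqref{eq.cov}, since point evaluation is not defined on $L^2(\mu)$.
Rounding takes the place of the tail bound and removes the other extra steps.
It works with the variables $\xi_t(s)$ themselves, which are bounded scalars whose covariances give \eqref{eq.cov} directly.

\appendix

\section{Appendices}

\subsection{Proof of Lemma \ref{lem.round}}

For $|s|\le m$, obtain $\pi_m(s)$ by rounding each coordinate of $s$ toward zero to a multiple of $2^{-m}$.
For $|s|>m$, put $\pi_m(s)=0$.
The map $\pi_m$ takes finitely many values and vanishes near the origin.
It satisfies $|s-\pi_m(s)|\le|s|$ always, and $|s-\pi_m(s)|\le\sqrt p\,2^{-m}$ once $m\ge|s|$.
Note also that $\rho(x)\le x\int_x^\infty\rho(y)y^{-2}dy\le cx$ for $x>0$, and so $\rho(0)=0$.

By Fatou's lemma, $G$ also satisfies \eqref{eq.incr}.
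For each $s$ we thus have $\sum_m\E|G(s)-G(\pi_m(s))|^2<\infty$, and so $G(\pi_m(s))\to G(s)$ a.s.
The limit, taken to be zero where it does not exist, is a jointly measurable version of $G$.
Tonelli's theorem, \eqref{eq.polar} and \eqref{eq.incr} with $s'=0$ show that this version and all the $G_n$ are random elements of the separable space $L^2(\mu)$.

Whether $H$ is $G$ or one of the $G_n$, \eqref{eq.incr} gives
\[
\E\|H-H\circ\pi_m\|_\mu^2\le\int_{\R^p}\rho(|s-\pi_m(s)|)\,d\mu(s)=:\varepsilon_m^2.
\]
The integrand tends to zero and is at most $\rho(|s|)$, so $\varepsilon_m\to0$.

Next, $H\circ\pi_m=\sum_{v\ne0}H(v)\mathbf 1_{\{\pi_m=v\}}$ is a finite linear combination of fixed elements of $L^2(\mu)$.
Finite dimensional convergence therefore gives $G_n\circ\pi_m\gid G\circ\pi_m$ for each $m$.
Hence every bounded $1$-Lipschitz function $F:L^2(\mu)\to\R$ satisfies
\[
\limsup_{n\to\infty}|\E F(G_n)-\E F(G)|\le2\varepsilon_m.
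\]
Letting $m\to\infty$ proves that $G_n\gid G$. \qed

\subsection{Proof of Theorem \ref{thm.cons}}\label{app.cons}

By Birkhoff's theorem, with probability one $L:=\sup_n n^{-1}\sum_{t=1}^nR_t$ is finite and $\Delta_n(s)\to\Delta(s)$ for all $s\in\mathbb Q^p$.
Fix such an outcome.
By \eqref{eq.lip}, every $\Delta_n$ is $L$-Lipschitz.
Since $\Delta$ is continuous, the convergence extends to all $s\in\R^p$.
Again by \eqref{eq.lip}, $|\Delta_n(s)|^2\le16\wedge(L^2|s|^2)$, which is $\mu$-integrable.
Dominated convergence gives $\|\Delta_n\|_\mu^2\to\|\Delta\|_\mu^2<\infty$. \qed

\subsection{Proof of Theorem \ref{thm.limit}}\label{app.limit}

Mixing enters only through the following textbook facts \citep{Davydov1968,Ibragimov1962}.
A proof is included in Appendix \ref{app.mix}.

\begin{lemma}\label{lem.mix}
Let $\sum_h\alpha(h)^{1/r}<\infty$ with $r>1$, and let $u=2r/(r-1)$.
Let $V_t=f(Y_t,Z_t)$ and $W_t=g(Y_t,Z_t)$ for bounded measurable complex-valued functions $f,g$.
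\begin{enumerate}
\item[(a)] $\sum_{h\in\Z}|\Cov(V_0,W_h)|\le c\|V_0\|_u\|W_0\|_u$, where $c$ does not depend on $f$ or $g$.
\item[(b)] If $f$ is real, then $n^{-1/2}\sum_{t=1}^n(V_t-\E V_0)\gid\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_{h\in\Z}\Cov(V_0,V_h)\ge0$.
\end{enumerate}
\end{lemma}

We check the hypotheses of Lemma \ref{lem.round} for $G_n=\sqrt n(\Delta_n-\Delta)$.
These processes have continuous paths and vanish at the origin.

Apply (b) to real linear combinations of the real and imaginary parts of $\xi_t(s_1),\ldots,\xi_t(s_k)$.
By the Cram\'er--Wold device, the finite dimensional distributions of $G_n$ converge to centered Gaussian laws.
These laws are consistent, so they define a Gaussian process $G$ with $G(0)=0$.
Its covariance is the series \eqref{eq.cov}, which converges absolutely by (a), and it inherits the relation $G(-s)=\overline{G(s)}$ from $G_n$.

Now apply (a) to $V_t=W_t=\xi_t(s)-\xi_t(s')$.
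Since $a\le u$, we have $(4\wedge x)^u\le4^u(1\wedge x^a)$ for $x\ge0$.
Together with \eqref{eq.lip} and $\E R_0^a<\infty$, this gives
\[
\E|G_n(s)-G_n(s')|^2
\le\sum_{h\in\Z}|\Cov(V_0,V_h)|
\le c\,\big\|4\wedge(R_0|s-s'|)\big\|_u^2
\le c\big(1\wedge|s-s'|^{2a/u}\big).
\]
As $2a/u>1$, Lemma \ref{lem.round} applies, and $G_n\gid G$ in $L^2(\mu)$.

\paragraph{Proof of (i) and (ii).}
By \eqref{eq.lip}, $|\Delta(s)|\le4\wedge(|s|\,\E R_0)$, so $\Delta\in L^2(\mu)$.
Expanding $\|\Delta+n^{-1/2}G_n\|_\mu^2$ yields
\begin{equation}\label{eq.square}
\hat d_E(Y,Z)-d_E(Y,Z)=\frac{2}{\sqrt n}\,\RE\int_{\R^p}\Delta\,\overline{G_n}\,d\mu+\frac1n\|G_n\|_\mu^2.
\end{equation}
The integral and the squared norm are continuous functions of $G_n\in L^2(\mu)$.
In case (i), $\Delta=0$, and multiplying \eqref{eq.square} by $n$ gives the claim.
In case (ii), multiply by $\sqrt n$ and note that $n^{-1/2}\|G_n\|_\mu^2\to0$ in probability. \qed

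\subsection{Proof of Lemma \ref{lem.mix}}\label{app.mix}

This subsection is included only to make the paper self-contained.
The proof of (a) is that of \citet{Rio1993}.
The proof of (b) adds one term at a time, as in the Lindeberg method of \citet{Rio1997}, with a gap chosen as in \citet{Bolthausen1982}.

\paragraph{Proof of (a).}
For a random variable $A\ge0$, let $Q_A(v)$ be the length of $\{x>0:\PP(A>x)>v\}$.
Under Lebesgue measure on $(0,1)$, the function $Q_A$ has the law of $A$.
Let $A,B\ge0$ be bounded and determined by the observations at times $t\le k$ and $t\ge k+h+1$, respectively.
Writing $A=\int_0^\infty\mathbf 1_{\{A>x\}}dx$, and likewise for $B$, we get
\[
|\Cov(A,B)|\le\int_0^\infty\!\!\int_0^\infty\min\{\alpha(h),\PP(A>x),\PP(B>y)\}\,dx\,dy
=\int_0^{\alpha(h)}Q_A(v)Q_B(v)\,dv.
\]
If $A$ and $B$ are complex, split each into four nonnegative parts.
With H\"older's inequality this gives, for $2<q\le\infty$,
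\begin{equation}\label{eq.davydov}
|\Cov(A,B)|\le16\int_0^{\alpha(h)}Q_{|A|}(v)Q_{|B|}(v)\,dv\le16\,\alpha(h)^{1-2/q}\|A\|_q\|B\|_q.
\end{equation}
Take $q=u$, so that $1-2/q=1/r$, and sum over the nonzero lags.
The Cauchy--Schwarz inequality covers lag zero. \qed

\paragraph{Proof of (b).}
We may assume that $\E V_0=0$ and $|V_t|\le1$.
Put $S_k=V_1+\cdots+V_k$, with $S_0=0$.
By (a), $\E S_k^2\le ck$ and $\E S_k^2/k\to\sigma^2$, so $\sigma^2\ge0$.
The sequence $\alpha(h)^{1/r}$ is nonincreasing and summable, so $\alpha(h)=o(h^{-r})$.
Hence $\ell=\lceil n^{1/(2r)}\rceil$ satisfies
\[
\ell=o(\sqrt n),\qquad\alpha(\ell)=o(1/\sqrt n).
\]

Fix $\lambda\in\R$, and set $\theta=\lambda/\sqrt n$, $e_k=e^{i\theta S_k}$ and $\psi_k=\E e_k$.
All estimates below are uniform in $2\ell<k\le n$.
Let $T=V_{k-\ell}+\cdots+V_{k-1}$ and $U=V_k^2+2TV_k$.
Then $|U|\le2\ell+1$, $\|U\|_2=O(\sqrt\ell)$ and $\E U=\sum_{|h|\le\ell}\Cov(V_0,V_h)\to\sigma^2$.
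By Taylor's formula,
\[
e_k-e_{k-1}=e_{k-\ell-1}\,e^{i\theta T}\big(e^{i\theta V_k}-1\big)
=e_{k-\ell-1}\Big(i\theta V_k-\frac{\theta^2}{2}U\Big)+O\big(|\theta|^3(1+T^2)\big).
\]
The remainder has expectation $O(\ell n^{-3/2})=o(1/n)$.
By \eqref{eq.davydov} with $q=\infty$, the linear term has expectation $O(|\theta|\alpha(\ell))=o(1/n)$.
For the quadratic term, note that $\|e_{k-\ell-1}-e_{k-2\ell-1}\|_2=O(\sqrt{\ell/n})$.
The Cauchy--Schwarz inequality, then \eqref{eq.davydov} with $q=\infty$, and then $|\psi_{k-1}-\psi_{k-2\ell-1}|\le2\ell|\theta|$ give
\begin{align*}
\E[e_{k-\ell-1}U]&=\E[e_{k-2\ell-1}U]+O(\ell/\sqrt n)\\
&=\psi_{k-2\ell-1}\,\E U+O\big(\ell\alpha(\ell)+\ell/\sqrt n\big)
=\sigma^2\psi_{k-1}+o(1).
\end{align*}
Therefore
\[
\psi_k=\Big(1-\frac{\lambda^2\sigma^2}{2n}\Big)\psi_{k-1}+o(1/n).
\]
The factor in parentheses lies in $[0,1]$ for large $n$, and $\psi_{2\ell}\to1$.
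Iterating gives $\psi_n\to e^{-\lambda^2\sigma^2/2}$, and L\'evy's continuity theorem completes the proof. \qed

\paragraph{Remark 2.}
The Hilbert space theorems also cover the endpoint $a=u/2$, which \citet{DFF2023} exclude.
So does the present proof, if the variance bound in Appendix \ref{app.limit} is taken from the first inequality in \eqref{eq.davydov}.
With $\alpha(-1):=1$, that inequality and \eqref{eq.lip} give \eqref{eq.incr} for
\[
\rho(x)=32\sum_{h\ge-1}\int_0^{\alpha(h)}\big(4\wedge xQ_{R_0}(v)\big)^2\,dv.
\]
Since $\int_0^\infty(4\wedge xy)^2x^{-2}dx=8y$ for $y\ge0$, H\"older's inequality gives
\[
\int_0^\infty\rho(x)\,\frac{dx}{x^2}=256\sum_{h\ge-1}\int_0^{\alpha(h)}Q_{R_0}(v)\,dv
\le256\,\|R_0\|_{u/2}\sum_{h\ge-1}\alpha(h)^{1/r}<\infty.
\]
The rest of the proof is unchanged.

\end{document}
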